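# The worst-case cost of the parameter $p$ in the generalized Fischer–Burmeister regularization Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization semismooth Newton method of Chen and Pan uses the generalized Fischer–Burmeister (FB) function with a parameter $p>1$, and their experiments favor $p\in[1.1,2)$. We study its worst-case dependence on $p$ for linear complementarity problems with a $P_0$-matrix. Suppose that a condition number of the Newton systems stays below $\kappa$, with the dimension unrestricted. For each fixed $p\in(1,2)$, the worst-case number of iterations needed to halve the merit function is then $\Theta(\kappa^{p/(p-1)})$. The exponent is $11$ for $p=1.1$, whereas $O(\kappa^2)$ iterations suffice for $p=2$. On one compact class of $P$-matrix problems of bounded dimension, the worst-case count for a fixed tolerance is at least exponential in $1/(p-1)$ as $p\to1$, and it is $\Theta(p)$ for $p\ge2$. The hard instances depend on $p$. With a nonlinear $P$-function, the lower bounds also hold for the nonmonotone line search and parameter values used in the experiments.

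*Keywords:* Complementarity problem; Generalized Fischer–Burmeister function; $P$-matrix; Semismooth Newton method; Iteration complexity

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
For $F(x)=Mx+q$ it is the linear complementarity problem (LCP). Many methods turn it into a system of equations by means of the FB function [9] or its generalization [4],
$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad 1<p<\infty .$$
The FB function is $\phi_2$. Regularization methods [8,13] also replace $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$. Following Sun [13], who treated $p=2$, Chen and Pan [5] take $z=(\varepsilon,x)$ as the unknown and apply a damped Newton method to $H(z)=0$, where
$$H(z):=\bigl(\varepsilon,\ \phi_p(x_1,F_{\varepsilon,1}(x)),\dots,\phi_p(x_n,F_{\varepsilon,n}(x))\bigr)^{\mathrm T},\qquad G(z):=\tfrac12\|H(z)\|^2 .$$
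For every $p>1$ they prove global convergence when $F$ is a $P_0$-function and the solution set is nonempty and bounded.

Their main question is the choice of $p$. On the MCPLIB problems they observed that iteration counts tend to grow with $p$ and that robustness deteriorates as $p\to1$. They proposed $p\in[1.1,2)$ as a replacement for $p=2$. Related methods were analyzed and tested in [6,10], and [6] also favors $p\le2$. To our knowledge, no published iteration bound for this method accounts for $p$.

The purpose of this paper is to find how strong such a bound can be. Write $p':=p/(p-1)$. We prove three results.

- For LCPs and fixed $p<2$, halving $G$ takes $\Theta(\kappa^{p'})$ iterations in the worst case, where $\kappa$ bounds a condition number at the iterates concerned. For $p\ge2$ it takes $O(p\kappa^2)$ iterations (Theorem 4.1). Thus every $p<2$ has a worse exponent than the FB function.
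- For every $\Gamma>1$ there is a compact class of $P$-matrix LCPs and starting points whose worst-case count is at least $\Gamma^{1/(p-1)}$ for $p$ near $1$, and is $\Theta(p)$ for $p\ge2$ (Theorem 4.2). So both effects observed in [5] have worst-case counterparts, and the effect at $p\to1$ is much the stronger.
- The lower bounds of Theorem 4.1 persist, on nonlinear $P$-functions, for the nonmonotone implementation tested in [5] (Theorem 5.1).

The lower bounds come from exact cycles of length three for the *damped* iteration. The closest construction known to us is that of Ben Gharbia and Gilbert [2], who use cyclic $P$-matrices to make the undamped Newton-min method cycle. Iteration counts that grow with the dimension are known for Newton-min and active set methods [7,11]. The exponent $p'$ is the one familiar from gradient methods with a Hölder gradient of order $p-1$ [14], and our upper bound follows that standard argument. Sharpness in smooth optimization is often shown by interpolating a suitable objective function [3]. That freedom is absent for an LCP, where only $M$, $q$ and the starting point can be chosen. Instead we accumulate small rotations around a negative feedback loop, an idea familiar from the secant condition in control theory [12].

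Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\phi=\phi_p$ and $\psi=\phi^2/2$, and $\phi_a,\phi_b$ are partial derivatives. A number $p_0\in(1,2)$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p_0$ and on the algorithm's parameters other than $p$.

## 2. Preliminaries

This section collects the facts about $\phi$ and the algorithm that are needed later.

**Definition 2.1.** A square matrix is a $P_0$-matrix ($P$-matrix) if all its principal minors are nonnegative (positive). A map $F$ is a $P_0$-function ($P$-function) if for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ such that $(x_i-y_i)(F_i(x)-F_i(y))$ is nonnegative (positive).

An affine map has either property exactly when its matrix does.

**Property 2.1.** *Let $w=(a,b)$.*

(a) *$\phi$ is convex, positively homogeneous and $C^1$ away from the origin, and $|\phi(w)|\le3\|w\|_p$.*

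(b) *Every subgradient of $\phi$ at $w$ has the form $-(A,B)$ with $A,B\in[0,2]$, $A+B\ge1/p'$ and $\phi(w)=-Aa-Bb$.*

(c) *If $b<0$, then $\phi(w)\ge|b|$ and $\phi_b(w)\le-1$. Hence $D(w):=\phi_a(w)/\phi_b(w)$ lies in $[0,2]$.*

These facts follow from the definition and Euler's identity. For (b), subgradients of the $p$-norm lie in the unit ball of the $p'$-norm, so $A+B\ge2-2^{1/p}\ge1/p'$.

**Algorithm 2.1** ([5, Algorithm 4.1]). Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $t\in[1/2,1]$ and $\bar\varepsilon>0$ with $\gamma\bar\varepsilon<1$. Put
$$\varepsilon_*:=\gamma\bar\varepsilon,\qquad \sigma_*:=\sigma(1-\varepsilon_*),\qquad z^0:=(\bar\varepsilon,x^0).$$
For $k=0,1,\dots$, as long as $H(z^k)\neq0$:

(*Step 1*) Put $\beta_k:=\gamma\min\{1,G(z^k)^t\}$, choose $V_k\in\partial H(z^k)$ and solve $V_k\Delta z^k=-H(z^k)+\beta_k(\bar\varepsilon,0)$.

(*Step 2*) Let $\alpha_k$ be the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ with
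$$G(z^k+\tau\Delta z^k)\le(1-2\sigma_*\tau)G(z^k).\tag{1}$$

(*Step 3*) Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$.

**Lemma 2.1** ([5, Sections 3 and 4]). *Let $F$ be a $P_0$-function. Then $G$ is $C^1$ with $\nabla G=V^{\mathrm T}H$ for all $V\in\partial H$. Every $V\in\partial H(z)$ with $\varepsilon>0$ is nonsingular, and Algorithm 2.1 is well defined with $0<\varepsilon^k\le\bar\varepsilon$.*

For an LCP the chain rule gives
$$V=\begin{pmatrix}1&0\\-Bx&-W\end{pmatrix},\qquad W=A+B(M+\varepsilon I),\tag{2}$$
where the entries of the diagonal matrices $A,B$ are as in Property 2.1(b).

**Definition 2.2.** For a run on an LCP, put $\kappa_k:=(1+\|M\|+\|x^k\|)\|V_k^{-1}\|$. Let $T_p(\kappa)$ be the supremum of the integers $\ell$ for which some run on a $P_0$-matrix LCP, of any dimension, satisfies for some $k_0$
$$\kappa_k\le\kappa\quad(k_0\le k<k_0+\ell),\qquad G(z^{k_0+\ell})>\tfrac12G(z^{k_0}).$$

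Note that $\kappa_k\ge1$ by (2).

## 3. Properties of $\phi_p$ and cycles of the damped Newton step

We first bound the linearization error of $\psi$. We then construct cycles for a single index and join them by a $P$-matrix.

**Proposition 3.1.** *For all $w,h\in\mathbb R^2$,*
$$\psi(w+h)-\psi(w)-\nabla\psi(w)^{\mathrm T}h\le\begin{cases}12|\phi(w)|^{2-p}\|h\|^p+4\|h\|^2,&p<2,\\ 3p\|h\|^2,&p\ge2.\end{cases}$$

**Proof.** The function $\phi$ has Lipschitz constant $2\sqrt2$, which settles $w=0$. Let $N=\|w\|_p>0$ and $\rho=\phi(w+h)-\phi(w)-\nabla\phi(w)^{\mathrm T}h\ge0$. The left side is at most $|\phi(w)|\rho+4\|h\|^2$.

Let $p<2$. The map $r\mapsto\operatorname{sgn}(r)|r|^{p-1}$ is Hölder with exponent $p-1$ and constant $2$. So the first-order Taylor remainder of $\|\cdot\|_p^p$ is at most $2\|h\|_p^p\le4\|h\|^p$. By concavity,
$$\|w+h\|_p\le N+\frac{\|w+h\|_p^p-N^p}{pN^{p-1}},$$
and hence $\rho\le4\|h\|^p/N^{p-1}$.

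For $p\ge2$, the first-order remainder of $\|\cdot\|_p^2$ is at most $(p-1)\|h\|_p^2$ (see [1]). Concavity of the square root then gives $\rho\le(p-1)\|h\|^2/(2N)$. In both cases the claim follows from $|\phi(w)|\le3N$. □

From now on $s>0$ is small, and $p$ and a step size $\alpha$ satisfy one of
$$\text{(A)}\quad 1<p\le p_0,\ \ \alpha=s^{p'};\qquad\qquad\text{(B)}\quad p\ge1/s,\ \ \alpha=s/p .$$
The symbols $O(\cdot)$ and $o(1)$ refer to $s\to0$ and are uniform in $p$ and all other variables. For $\theta\in[s,40s]$, $\xi\in[0,1]$ and $|y|\le4$, define
$$w(\theta,\xi,y):=\bigl(a_\theta+\lambda\xi,\ -1-\lambda\xi/2+\lambda\theta y\bigr),$$
using the following data.

| Case | $a_\theta$ | $\lambda$ | $\phi_*$ | $\mu_0$ | $\mu$ | $f(\xi)$ |
|---|---|---|---|---|---|---|
| (A) | $0$ | $\theta^{1/(p-1)}$ | $2$ | $0$ | $\frac12$ | $\xi^{p-1}$ |
| (B) | $-\theta^{1/p}$ | $1/p$ | $3$ | $-\frac34$ | $\frac34(1-e^{-3/2})$ | $\frac{1-e^{-3\xi/2}}{1-e^{-3/2}}$ |

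In both cases $f(0)=0$, $f(1)=1$ and $\xi\le f(\xi)\le1$. Moreover, $f(\xi)-\xi\ge c$ on $[1/4,3/4]$.

**Lemma 3.1.** *At $w(\theta,\xi,y)$,*
$$\phi=\phi_*+o(1),\qquad\phi_b=-2+o(1),\qquad D=\tfrac12-\theta\bigl(\mu_0+\mu f(\xi)+o(1)\bigr).$$

**Proof.** Write the point as $(a,b)$ and let $N$ be its $p$-norm.

In case (A) we have $\lambda\le\theta$, $\lambda^p=\lambda\theta$, $|b|=1+O(\lambda)$ and $N=|b|(1+O(\lambda\theta))$. Hence
$$\phi=2+O(\lambda),\qquad \phi_a=-1+\theta\xi^{p-1}+O(\lambda\theta),\qquad \phi_b=-2+O(\lambda\theta),$$
which gives the claim.

In case (B), $|\ln\theta|/p\le\theta|\ln\theta|\to0$. So $a<0$, and $|a|$, $|b|$, $N$ are all $1+o(1)$. Furthermore, $\rho:=|a/b|^p=\theta e^{-3\xi/2}(1+o(1))$. Therefore
$$-\phi_a=1+\frac N{|a|}\frac\rho{1+\rho}=1+\rho(1+o(1)),\qquad-\phi_b=1+(1+\rho)^{-1/p'}=2-\rho(1+o(1)).$$
Thus $\phi=3+o(1)$ and $D=\frac12+\frac34\rho(1+o(1))$, as claimed. □

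Triples are indexed by $j\in\mathbb Z_3$, and $\Delta\xi_j:=\xi_{j+1}-\xi_j$. Such differences lie in the plane $\Pi:=\{d\in\mathbb R^3:d_0+d_1+d_2=0\}$. On $\Pi$ the form $[d,g]:=d_0g_1-d_1g_0$ is invariant under cyclic shifts and is $1/\sqrt3$ times the area form. We orient $\Pi$ by it.

**Lemma 3.2.** *For every line through the origin in $\Pi$ there is a triple $\xi$, with minimum $0$ and maximum $1$, such that $\Delta\xi$ lies on the line and*
$$J:=-\sum_jf(\xi_j)\Delta\xi_j\in[\tfrac14,1],\qquad J':=\sum_jf(\xi_{j+1})\Delta\xi_j\in[\tfrac14,1],\qquad[\Delta\xi,g]\ge c,$$
*where $g\in\Pi$ is given by $g_j:=f(\xi_j)\Delta\xi_j+J/3$.*

**Proof.** After a cyclic shift, the two candidates are $(0,u,1)$ and $(1,v,0)$, with $u,v\ge0$ and $u+v=1$. Put $Q(v):=1-3v^2+v^3$. Direct calculation gives, for $\xi=(0,u,1)$,
$$J=1-vf(u),\qquad J'=uf(u)+v,\qquad3[\Delta\xi,g]=Q(v)+(f(u)-u)\,v(2-v),$$
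and, for $\xi=(1,v,0)$,
$$J=u+vf(v),\qquad J'=1-uf(v),\qquad3[\Delta\xi,g]=-Q(v)+(f(v)-v)\,v(2-v).$$
The polynomial $Q$ decreases on $[0,1]$, with $Q(1/2)=3/8$ and $Q(3/4)=-17/64$. Take the first candidate if $Q(v)\ge0$ and the second otherwise. Then $v<3/4$ in the first case and $v>1/2$ in the second, which gives the bounds on $J$ and $J'$.

Both terms of $3[\Delta\xi,g]$ are nonnegative. The first is at least $1/4$ if $v\notin[1/2,3/4]$, and the second is at least $c$ otherwise. □

Condition (a) below is the equation satisfied by one index in a Newton step of length $\alpha$. Put $K:=3/2+\varepsilon_*$.

**Proposition 3.2.** *For small $s$ and every line through the origin in $\Pi$, there are points $w_j=(a_j,b_j)$, $j\in\mathbb Z_3$, with the following properties.*

(a) *$\nabla\phi(w_j)^{\mathrm T}\Delta w_j=-\alpha\phi(w_j)$.*

(b) *$\Delta a$ is a nonzero vector on the line. The vector $(1+\varepsilon_*)\Delta a-\Delta b$ is obtained from $\Delta a$ by a clockwise rotation through an angle in $[cs,Cs]$ and multiplication by $K+O(s)$.*

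(c) *$\sum_j\phi(w_{j+1})\nabla\phi(w_{j+1})^{\mathrm T}\Delta w_j\ge\frac\alpha4\sum_j\psi(w_j)$.*

(d) *$b_j<0$, $-2|b_j|\le a_j\le o(1)|b_j|$ and $D(w_j)=\frac12+O(s)$.*

*These properties are preserved when the three points are multiplied by a common positive number.*

**Proof.** Take $\xi$ from Lemma 3.2. The unknowns are $\nu\in[1/40,1/2]$ and $y_1,y_2\in[-4,4]$, and we set $y_0=0$. Define $\theta$ by $\lambda\theta=\alpha/\nu$. This means $\theta=s\nu^{-1/p'}$ in case (A) and $\theta=s/\nu$ in case (B), so $\theta\in[s,40s]$. Put $w_j=w(\theta,\xi_j,y_j)$. By Lemma 3.1,
$$e_j:=\frac{1/2-D(w_j)}\theta=\mu_0+\mu f(\xi_j)+o(1),\qquad\omega_j:=-\frac{\phi(w_j)}{\phi_b(w_j)}=\frac{\phi_*}2+o(1).$$
Condition (a) reads $\Delta b_j=-D(w_j)\Delta a_j+\alpha\omega_j$, or equivalently
$$\Delta y_j=e_j\Delta\xi_j+\nu\omega_j,\qquad j\in\mathbb Z_3.\tag{3}$$

Consider the continuous map $(\nu,y_1,y_2)\mapsto(\tilde\nu,\tilde y_1,\tilde y_2)$ given by
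$$\tilde\nu=-\frac{\sum_je_j\Delta\xi_j}{\sum_j\omega_j},\qquad\tilde y_1=e_0\Delta\xi_0+\nu\omega_0,\qquad\tilde y_2=\tilde y_1+e_1\Delta\xi_1+\nu\omega_1 .$$
Here $\tilde\nu=2\mu J/(3\phi_*)+o(1)$, and the leading term lies in $[0.03,0.17]$. Each right side of (3) is at most $3/2+o(1)$ in modulus. So for small $s$ the map sends the box into itself. Brouwer's theorem gives a fixed point, which solves (3). This proves (a), and (d) follows from the form of $w_j$ and Lemma 3.1.

At the fixed point $\nu\phi_*/2=\mu J/3+o(1)$. Thus (3) gives $\Delta y=\mu_0\Delta\xi+\mu g+o(1)$, and so $[\Delta\xi,\Delta y]\ge c$. Now (b) follows from $1\le\|\Delta\xi\|\le\sqrt2$ and
$$\Delta a=\lambda\Delta\xi,\qquad(1+\varepsilon_*)\Delta a-\Delta b=\lambda(K\Delta\xi-\theta\Delta y).$$

For (c), we use (a) to obtain
$$\begin{aligned}\nabla\phi(w_{j+1})^{\mathrm T}\Delta w_j&=\phi_b(w_{j+1})\bigl((D(w_{j+1})-D(w_j))\Delta a_j+\alpha\omega_j\bigr)\\&=\alpha\Bigl(\frac{3\phi_*}J\bigl(f(\xi_{j+1})-f(\xi_j)\bigr)\Delta\xi_j-\phi_*+o(1)\Bigr).\end{aligned}$$
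Since $\sum_j(f(\xi_{j+1})-f(\xi_j))\Delta\xi_j=J+J'$, the left side of (c) equals
$$\alpha\bigl(3\phi_*^2J'/J+o(1)\bigr)=\alpha\bigl(2J'/J+o(1)\bigr)\sum_j\psi(w_j).$$
As $2J'/J\ge1/2$, (c) holds for small $s$. The last assertion follows from homogeneity. □

We now chain these triples until their rotations add up to a half turn. The resulting change of sign lets the loop be closed by a $P$-matrix.

**Proposition 3.3.** *For small $s$ there are a matrix $R$ of order at most $C/s$, a vector $\hat q$ and points $X^j$, $j\in\mathbb Z_3$, with $\|R\|,\|\hat q\|,\|X^j\|\le C$, such that the following holds. Put*
$$Y(x):=(R+\varepsilon_*I)x+\hat q,\qquad\hat\Phi_i(x):=\phi(x_i,Y_i(x)),\qquad\Psi:=\tfrac12\|\hat\Phi\|^2 .$$

(a) *For $\chi>-1$, every principal minor of order $l$ of $R+\chi I$ is at least $(1+\chi)^l$.*

(b) *$\Psi(X^j)=1$, $\|Y(X^j)\|\ge c$, $Y_i(X^j)<0$ and $X^j_i\le o(1)|Y_i(X^j)|$.*

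(c) *$\hat\Phi'(X^j)\Delta X^j=-\alpha\hat\Phi(X^j)$ and $\|\hat\Phi'(X^j)^{-1}\|\le C/s$.*

(d) *$\Psi(X^j+\tau\Delta X^j/\alpha)\ge1+(\tau-\alpha)/4$ for all $\tau\ge\alpha$.*

**Proof.** Start with a unit vector $d^1\in\Pi$. Given $d^i$, take a triple $w^i_j=(a^i_j,b^i_j)$ from Proposition 3.2 for the line $\mathbb Rd^i$. Scale it so that $\Delta a^i=\varsigma_id^i$ with $\varsigma_i=\pm1$. Define $r_i=K+O(s)$ and the unit vector $d^{i+1}$ by
$$(1+\varepsilon_*)\Delta a^i-\Delta b^i=\varsigma_ir_id^{i+1}.\tag{4}$$
Let $\vartheta_i$ be the accumulated clockwise angle from $d^1$ to $d^i$. Let $h$ and $m$ be the first indices with $\vartheta_h\ge\pi/2$ and $\vartheta_{m+1}\ge\pi$. Then $1<h<m\le C/s$. The vector $-d^{m+1}$ lies between $d^1$ and $d^h$, which are nearly orthogonal. Hence
$$-r_md^{m+1}=r'd^1+r''d^h,\qquad0\le r',r''\le C .$$

With matrix units $E_{il}$ and $\Sigma=\operatorname{diag}(\varsigma_i)$, set
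$$R_0:=I-\sum_{i<m}r_iE_{i,i+1}+r'E_{m1}+r''E_{mh},\qquad R_1:=\Sigma R_0\Sigma .$$
Write $a_j=(a^i_j)_{i\le m}$ and $b_j=(b^i_j)_{i\le m}$. By (4), $(R_1+\varepsilon_*I)\Delta a_j=\Delta b_j$. So $q_1:=b_j-(R_1+\varepsilon_*I)a_j$ does not depend on $j$.

Multiply all points, and $q_1$, by one positive number so that $\sum_{i,j}\psi(w^i_j)=1$. Take three copies in different phases:
$$R:=\operatorname{diag}(R_1,R_1,R_1),\qquad\hat q:=(q_1,q_1,q_1),\qquad X^j:=(a_j,a_{j+1},a_{j+2}).$$
For each $j$, the pairs $(X^j_l,Y_l(X^j))$ run through all $3m$ points of the triples. Property 2.1 and Proposition 3.2(d) now give (b) and the norm bounds.

(a) It suffices to consider $R_0+\chi I$. Its off-diagonal entries form only the cycles $(1,\dots,m)$ and $(h,\dots,m)$, and both pass through $m$. A cycle of length $l$ has permutation sign $(-1)^{l-1}$, with $l-1$ negative entries and one nonnegative entry. So in the expansion of a principal minor, every term other than the diagonal product is nonnegative.

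(c) The identity is Proposition 3.2(a). Each diagonal block of $\hat\Phi'(X^j)$ has the form
$$\operatorname{diag}(\phi_b)\,\Sigma\bigl(\operatorname{diag}(D)+R_0+\varepsilon_*I\bigr)\Sigma,\qquad |\phi_b|\ge1 .$$
We must therefore bound the solution $v$ of
$$c_iv_i-r_iv_{i+1}=\rho_i\quad(i<m),\qquad c_mv_m+r'v_1+r''v_h=\rho_m,$$
where $c_i=K+O(s)$. Since $m\le C/s$, all products of consecutive ratios $r_l/c_l$ lie in $(0,C]$. Back substitution gives $v_i=\pi_iv_m+O(\|\rho\|_1)$ with $0<\pi_i\le C$. The last equation becomes $(c_m+r'\pi_1+r''\pi_h)v_m=O(\|\rho\|_1)$. Hence $\|v\|_\infty\le C\|\rho\|_1$ and $\|v\|\le Cm\|\rho\|$.

(d) Since $\phi$ is convex and $\phi(w^i_{j+1})>0$, every $w\in\mathbb R^2$ satisfies
$$\psi(w)\ge\psi(w^i_{j+1})+\phi(w^i_{j+1})\nabla\phi(w^i_{j+1})^{\mathrm T}(w-w^i_{j+1}).$$
Take $w=w^i_j+\tau\Delta w^i_j/\alpha$, sum over $i$ and $j$, and apply Proposition 3.2(c). □

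## 4. Worst-case complexity of the regularization semismooth Newton method

We begin with a lower bound on the step size.

**Proposition 4.1.** *For a $P_0$-matrix LCP, $\alpha_k\ge(C\kappa_k)^{-p'}$ if $p<2$, and $\alpha_k\ge(Cp\kappa_k^2)^{-1}$ if $p\ge2$.*

**Proof.** Drop the index $k$ and put $\rho=\|H(z)\|$. Since $t\ge1/2$, we have $\beta\bar\varepsilon\le\varepsilon_*\rho$. Therefore
$$\|\Delta z\|\le2\|V^{-1}\|\rho,\qquad\nabla G(z)^{\mathrm T}\Delta z=-\rho^2+\varepsilon\beta\bar\varepsilon\le-(1-\varepsilon_*)\rho^2 .$$
A step $\tau\in[0,1]$ changes $(x,F_\varepsilon(x))$ by
$$\tau\bigl(\Delta x,\ (M+\varepsilon I)\Delta x+\Delta\varepsilon\,x\bigr)+\tau^2(0,\Delta\varepsilon\,\Delta x).$$
As $|\Delta\varepsilon|\le\bar\varepsilon$, the two terms have norms at most $C\tau\kappa\rho$ and $C\tau^2\kappa\rho$.

Let $p<2$. Sum Proposition 3.1 over the indices and use Hölder's inequality in the form
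$$\sum_i|\phi_i|^{2-p}\|h_i\|^p\le\rho^{2-p}\Bigl(\sum_i\|h_i\|^2\Bigr)^{p/2}.$$
Adding the term $\varepsilon^2/2$ of $G$, we get
$$G(z+\tau\Delta z)\le G(z)-(1-\varepsilon_*)\tau\rho^2+C\rho^2\bigl((\tau\kappa)^p+(\tau\kappa)^2\bigr).$$
Since $\sigma<1/2$, (1) holds for all $\tau\le(C_1\kappa)^{-p'}$ when the constant $C_1$ is large enough.

For $p\ge2$ the last term is replaced by $Cp\rho^2(\tau\kappa)^2$, and (1) holds for $\tau\le(C_1p\kappa^2)^{-1}$. Backtracking loses at most a factor $\delta$. □

The cycle alone does not pass test (1), because $\Psi$ does not decrease along it. It also requires $\varepsilon=\varepsilon_*$, whereas the algorithm starts at $\bar\varepsilon$. Two extra variables remove these obstacles.

**Proposition 4.2.** *Assume (A) or (B), with $s$ small and $\alpha$ a power of $\delta$. There are an LCP of dimension at most $C/s$ and a starting point such that all principal minors of $M$ are at least $1$, $\|M\|,\|q\|,\|x^0\|\le C$, and*
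$$\alpha_k=\alpha,\qquad\kappa_k\le C/s,\qquad G(z^k)>\max\{1,\tfrac12G(z^1)\}\qquad\text{for }1\le k\le1+c/\alpha .$$

**Proof.** Put $\hat\varepsilon:=\bar\varepsilon-\varepsilon_*>0$. For $x=(\tilde x,x',x'')$ with scalars $x',x''$, define
$$F(x):=\bigl(R\tilde x+\hat q+x'\hat b,\ \ x'+\hat\varepsilon,\ \ x''\bigr).$$
The bounded vector $\hat b$ is chosen below. The matrix is block triangular, so its principal minors are at least $1$ by Proposition 3.3(a). Set
$$S:=1+\varepsilon_*^2/2,\qquad E_*:=\frac{\sigma_*S}{1-\sigma_*},\qquad\eta:=\frac{1-\delta}{12}.$$
Choose $x_1''<0$ with $\psi(x_1'',(1+\varepsilon_*)x_1'')=(1+2\eta)E_*$. The point $z^1:=(\varepsilon_*,X^0,0,x_1'')$ has $G(z^1)<4$.

*The first step.* We choose $x^0$ and $\hat b$ so that a full step leads to $z^1$. If $G(z^0)\ge1$, then $\Delta\varepsilon^0=-\hat\varepsilon$. By Euler's identity, row $i$ of the Newton system for $x^+=x^0+\Delta x^0$ is
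$$\phi_ax_i^++\phi_b\bigl(F_i(x^+)+\bar\varepsilon x_i^+-\hat\varepsilon x_i^0\bigr)=0,\tag{5}$$
with the derivatives taken at $(x^0_i,F_{\bar\varepsilon,i}(x^0))$. For a constant $\Lambda\ge1$, put $D_0:=D(-1,-\Lambda)$, $D_1:=D(-1,-1-\bar\varepsilon)$ and
$$\hat x:=X^0+\frac{Y(X^0)+D_0X^0}{\hat\varepsilon},\qquad\hat b:=\Lambda\hat x-(R+\bar\varepsilon I)\hat x-\hat q,\qquad x^0:=\Bigl(\hat x,\ 1,\ \frac{D_1+1+\bar\varepsilon}{\hat\varepsilon}\,x_1''\Bigr).$$

By Proposition 3.3(b), $\hat x_i\le Y_i(X^0)/(2\hat\varepsilon)<0$ for small $s$. At $z^0$ the pairs of the first block are $(\hat x_i,\Lambda\hat x_i)$. They therefore have $D=D_0$, and $G(z^0)\ge c\Lambda^2$ with $c$ independent of $\Lambda$. Fix $\Lambda$ so that $G(z^0)>4/(1-2\sigma_*)$. Substitution shows that $x^+=(X^0,0,x_1'')$ solves (5), and the full step passes (1).

*The later steps.* Suppose that $z^k=(\varepsilon_*,X^{k-1},0,x_k'')$ with $x_k''<0$, and let $E_k:=\psi(x_k'',(1+\varepsilon_*)x_k'')$. Then $G(z^k)=S+E_k>1$, so $\beta_k=\gamma$. The pair belonging to $x'$ is $(0,\hat\varepsilon)$, where $\phi=0$ and $\nabla\phi=(-1,0)$. By Proposition 3.3(c) and homogeneity,
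$$\Delta z^k=\bigl(0,\ \Delta X^{k-1}/\alpha,\ 0,\ -x_k''\bigr).$$
A step $\tau\in[0,1]$ changes $E_k$ to $(1-\tau)^2E_k$. So (1) is equivalent to
$$\Psi(X^{k-1}+\tau\Delta X^{k-1}/\alpha)-1\le\tau\bigl[(2-\tau-2\sigma_*)E_k-2\sigma_*S\bigr].\tag{6}$$

Assume that $(1+\eta)E_*\le E_k\le(1+2\eta)E_*$. For $\tau\ge\alpha/\delta$, the left side of (6) is at least $(1-\delta)\tau/4=3\eta\tau$ by Proposition 3.3(d). The bracket is at most $4\eta\sigma_*S<3\eta$, so these steps are rejected. For $\tau=\alpha$ the left side is zero. The bracket is at least $2\eta\sigma_*S-\alpha(1+\eta)E_*$, which is positive for small $s$. Thus $\alpha_k=\alpha$, the point $z^{k+1}$ has the same form, and $E_{k+1}=(1-\alpha)^2E_k$.

Since $E_1=(1+2\eta)E_*$, the assumption on $E_k$ holds for $k-1\le c/\alpha$. In this range $G(z^k)\ge\frac{1+\eta}{1+2\eta}G(z^1)>\frac12G(z^1)$.

Finally, the matrix $W$ in (2) is block triangular, with off-diagonal part bounded by $C$. Its diagonal blocks are $-\hat\Phi'(X^{k-1})$ and two scalars that are at least $1$. Since $\|x^k\|\le C$, Proposition 3.3(c) gives $\kappa_k\le C/s$. □

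We can now state the main results.

**Theorem 4.1.** *There are constants $c,C,\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$.*

(a) *If $1<p\le p_0$, then*
$$(c\kappa)^{p/(p-1)}\le T_p(\kappa)\le(C\kappa)^{p/(p-1)} .$$

(b) *If $p\ge2$, then $T_p(\kappa)\le Cp\kappa^2$. If $p\ge\kappa$, then $T_p(\kappa)\ge cp\kappa$.*

*The lower bounds are attained by $P$-matrix LCPs of dimension at most $C\kappa$ with $\|M\|,\|q\|,\|x^0\|\le C$.*

**Proof.** By (1), $G(z^{k+1})\le e^{-2\sigma_*\alpha_k}G(z^k)$. The upper bounds therefore follow from Proposition 4.1.

Let $C_0\ge1$ be a constant with $\kappa_k\le C_0/s$ in Proposition 4.2. Put $s:=\alpha^{1/p'}$ in (a) and $s:=p\alpha$ in (b), where $\alpha$ is the smallest power of $\delta$ for which $s\ge C_0/\kappa$. Then $s<C_0/(\delta\kappa)$, which is small when $\kappa_0$ is large. In (b) we also have $p\ge\kappa\ge1/s$.

Proposition 4.2 now gives $T_p(\kappa)\ge c/\alpha$, with $k_0=1$. It remains to note that $1/\alpha=s^{-p'}$ in (a) and $1/\alpha=p/s$ in (b). □

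The next theorem makes no assumption on the iterates. Let $\mathcal C(n,L)$ be the compact class of triples $(M,q,x^0)$ of dimension at most $n$ such that all principal minors of $M$ are at least $1$ and $\|M\|,\|q\|,\|x^0\|\le L$. Fix a tolerance $\zeta\in(0,1)$. Let $I(p)$ be the supremum, over this class, of the first index $k$ with $G(z^k)\le\zeta$.

**Theorem 4.2.** *For every $\Gamma>1$ there are $n$ and $L$, independent of $p$, such that*
$$\Gamma^{1/(p-1)}\le I(p)\le e^{Cp'\ln p'}\quad(1<p\le p_0),\qquad\qquad cp\le I(p)\le Cp\quad(p\ge2).$$
*Here $c$ and $C$ may also depend on $\Gamma$ and $\zeta$.*

**Proof.** Fix $\kappa\ge\kappa_0$ with $c\kappa\ge\Gamma$ in Theorem 4.1. The instances in its proof lie in one class $\mathcal C(n,L)$ with $L\ge2$, and they keep $G>1$ for the stated number of iterations. This gives the lower bounds for $p\le p_0$ and for $p\ge\kappa$. For $2\le p<\kappa$ it is enough that $I(p)\ge1$, as the instance $M=1$, $q=0$, $x^0=-2$ shows.

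For the upper bounds, the principal minors of $M+\varepsilon I$ are at least $1$. Expanding the determinant in (2) by rows gives
$$\det W=\sum_{\mathcal J}\prod_{i\notin\mathcal J}A_{ii}\prod_{i\in\mathcal J}B_{ii}\,\det(M+\varepsilon I)_{\mathcal J\mathcal J}\ge\prod_i(A_{ii}+B_{ii})\ge(p')^{-n}.$$
Hence $\|W^{-1}\|\le C(p')^n$ by Cramer's rule.

By Property 2.1(b), the components of $H(z^k)$ after the first form the vector $-Wx^k-Bq$. Since $\|H(z^k)\|\le\|H(z^0)\|\le C$, we get $\|x^k\|\le C(p')^n$, and so $\kappa_k\le C(p')^{3n}$. Proposition 4.1 and (1) complete the proof, because $p'\le2$ when $p\ge2$. □

**Remark 4.1.** In the proof of Proposition 4.2, every line search test is decided by a strict inequality, and $H$ is $C^1$ near every iterate. The same iteration counts therefore hold on an open set of data and starting points. We do not estimate the size of this set.

## 5. The nonmonotone implementation

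The experiments in [5] use $\delta=t=\gamma=1/2$, $\sigma=10^{-4}$ and $\bar\varepsilon=0.1$. They replace (1) by the rule of Zhang and Hager [15],
$$G(z^k+\tau\Delta z^k)\le\mathcal W_k-2\sigma_*\tau G(z^k),\tag{7}$$
where $Q_{-1}=1$, $\mathcal W_{-1}=G(z^0)$ and
$$Q_k=0.85\,Q_{k-1}+1,\qquad\mathcal W_k=\bigl(0.85\,Q_{k-1}\mathcal W_{k-1}+G(z^k)\bigr)/Q_k .$$
The large first decrease in Proposition 4.2 would relax this test. We avoid it by starting on the cycle and letting a nonlinear term cancel the change in $\varepsilon$. The limits that the code in [5] places on the iteration count and step size are disregarded.

**Theorem 5.1.** *Consider Algorithm 2.1 with these parameters and rule (7). There are constants $c,C,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $1<p\le p_0$ (respectively, $p\ge\kappa$). Then there are a smooth $P$-function in dimension at most $C\kappa$, whose NCP has a unique solution, and a starting point with $\|x^0\|\le C$, such that*
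$$\|V_k^{-1}\|\le\kappa\quad\text{and}\quad1<G(z^k)<1.02$$
*for all $k\le(c\kappa)^{p/(p-1)}$ (respectively, $k\le cp\kappa$).*

**Proof.** Here $\varepsilon_*=0.05$. Assume (A) or (B), with $s$ small and $\alpha$ a power of $1/2$. Let $\chi$ be a smooth function with $|\chi|\le0.1$, $|\chi'|\le1$ and $\chi(r)=r$ for $|r|\le0.06$. Define
$$F(\tilde x,x'):=\bigl((R+\chi(x')I)\tilde x+\hat q,\ \ 0.45x'+\chi(x')^2\bigr),\qquad x^0:=(X^0,-0.05).$$
The last component is strictly increasing in $x'$, and $R+\chi(x')I$ is a $P$-matrix. So $F$ is a $P$-function. Its NCP forces $x'=0$ and then reduces to a $P$-matrix LCP, which has a unique solution.

On the hyperplane $\varepsilon+x'=\varepsilon_*$, for $|x'|\le0.06$, we have $F_\varepsilon(x)=(Y(\tilde x),x'/2)$. Suppose that $z^k=(\varepsilon_*-x_k',X^k,x_k')$ with $x_k'=-0.05(1-\alpha)^k$, as is true for $k=0$. Then $G(z^k)>1$. The vector
$$\Delta z^k=(x_k',\ \Delta X^k/\alpha,\ -x_k')$$
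is tangent to the hyperplane and solves the Newton system.

Put $E_k:=\psi(x_k',x_k'/2)$. Then $0.0078<E_0<0.01125$, and so $G(z^k)<1.02$. For $k\le1/(2\alpha)$ we have $E_k\ge E_0/4$. A step $\tau\le1$ decreases $\varepsilon^2/2+E_k$ by an amount between $\tau E_k$ and $0.0275\tau$.

We have $\mathcal W_0=G(z^0)$, and $Q_k$ is increasing. If all earlier steps had length $\alpha$, then
$$0\le\mathcal W_k-G(z^k)\le0.85\bigl(\mathcal W_{k-1}-G(z^{k-1})+0.0275\alpha\bigr),$$
so that $\mathcal W_k-G(z^k)\le0.16\alpha$ by induction.

For $\tau\ge2\alpha$, Proposition 3.3(d) shows that $G$ increases by at least $\tau/8-0.0275\tau>0.16\alpha$. So (7) fails. For $\tau=\alpha$, the value of $\Psi$ is unchanged and $G$ decreases by at least $\alpha E_0/4>2\sigma_*\alpha G(z^k)$. So (7) holds. The form of $z^k$ therefore persists for $k\le1/(2\alpha)$.

In the order $(\varepsilon,x',\tilde x)$, the matrix $V_k$ is block triangular with off-diagonal part bounded by $C$. Its diagonal blocks are $1$, a scalar of modulus at least $1$, and $\hat\Phi'(X^k)$. Hence $\|V_k^{-1}\|\le C/s$. Choosing $\alpha$ as in the proof of Theorem 4.1 finishes the proof. □

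## 6. Conclusions

The convergence theory of [5] covers every $p>1$, but it has no quantitative version that is uniform in $p$. For LCPs and $p<2$, the best possible exponent of the condition number in Definition 2.2 is $p/(p-1)$. On a suitable fixed compact class, the worst-case cost grows linearly as $p\to\infty$ and at least exponentially in $1/(p-1)$ as $p\to1$.

These are worst-case statements with unoptimized constants, and they do not contradict the MCPLIB experiments. The condition number is measured along the slow iterations, not over a whole level set. We do not know whether monotone problems admit the same lower bounds, or whether one instance is hard for all $p$ near $1$. For large $p$, Theorem 4.1(b) leaves a gap between $p\kappa$ and $p\kappa^2$.
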